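# Efficient Learning of Two-Layer ReLU Networks: Three Halves of the Width is the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are usually trained with more neurons than are needed to represent the target function. We ask how many additional neurons a polynomial-time algorithm needs. The inputs are Gaussian, and the noiseless labels come from a vector-valued two-layer ReLU network with $k$ neurons, nonnegative output weights and no biases. The learner may return any two-layer ReLU network, with arbitrary signs, biases and weight magnitudes. We show that $3k/2$ neurons suffice and that, for every $\delta>0$, $(3/2-\delta)k$ neurons do not suffice unless $\mathrm{NP}=\mathrm{RP}$. The lower bound holds even if the learner is given the weights of a wider network that computes the target. We also show that $3/2$ is the optimal approximation ratio for lossless compression of arbitrary two-layer ReLU networks. Both lower bounds are reductions from Unique Games, whose NP-hardness was established in a recent preprint. Their main ingredient is an inequality for Hilbert functions of subsets of the Boolean cube.

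## 1 Introduction

Overparameterization is a standard way to make neural networks easier to train. Fitting a network of the smallest possible size is NP-hard for worst-case data [1], while local search often succeeds once the network is enlarged [2]. A common model for this effect has Gaussian inputs and labels generated by a *teacher* network with $k$ neurons. In this model, a *student* with $k$ neurons can have bad local optima, and experiments indicate that a few extra neurons make them rare [3]. Such results concern particular training methods. They leave open how much overparameterization is needed by the best efficient algorithm.

Recently, teachers with one output and nonnegative output weights were shown to be learnable in polynomial time without any conditioning assumption [6, 7]. These algorithms find the line spanned by each weight vector, but not the orientation of the vector on that line. Wrong orientations change the network by a linear map. With one output, a constant number of extra neurons can correct this map. With many outputs, as in a feed-forward block of a larger model, the map can have rank $k$, and the direct correction doubles the width.

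In this paper, we determine the best possible factor for vector-valued networks:

- Width $3k/2$ can be achieved in polynomial time (Theorem 2).
- Width $(3/2-\delta)k$ cannot be achieved in polynomial time for any fixed $\delta>0$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 6).

The obstacle is computational, since an exhaustive search over teachers attains width $k$ from polynomially many samples. The same threshold holds for finding the narrowest network that agrees with a given one on a box (Theorems 1 and 6). In that problem, the given network may have arbitrary signs and biases.

The upper bound has a simple explanation. Any choice of orientations, or else its negation, is correct for half of the neurons, so a correction of rank $k/2$ is enough. Our main result is that no efficient algorithm improves on this guess by a constant factor.

We prove this in three steps. In Section 3, we show that the excess width of any accurate student is at least the numerical rank of a matrix determined by its orientations. In Section 6, we show that low-degree polynomials lose almost no dimension when restricted to a half of the Boolean cube that has no influential coordinate. In Section 7, we use this fact to build a teacher from a Unique Games instance, in such a way that any orientation of small rank reveals a good labeling.

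The lower bounds use the NP-hardness of Unique Games, conjectured by Khot [15] and proved in the preprint [16]. We use that result as a black box. Without it, our lower bounds hold under the Unique Games Conjecture.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\mathrm{relu}(z)=z_+=\max(z,0)$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $l_1$ norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a function $F:\mathbb R^d\to\mathbb R^p$, we write $\|F\|=(\mathbb E\|F(x)\|^2)^{1/2}$, where $x\sim\mathcal N(0,I)$. The angle between $w$ and $w'$ is $\angle(w,w')$. Its sine is a metric on lines through the origin.

Expectations over $\{\pm1\}^R$ are uniform. A function on this cube has the Fourier expansion $\varphi(y)=\sum_S\hat\varphi(S)\prod_{t\in S}y_t$. Its low-degree influences are
$$\mathrm{Inf}^{\le D}_t(\varphi)=\sum_{S\ni t,\ |S|\le D}\hat\varphi(S)^2 .$$
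The letter $C$ denotes an absolute constant that may change between lines.

## 2 Teacher and Student Networks

A *network of width $m$* is a function $g:\mathbb R^d\to\mathbb R^p$ of the form
$$g(x)=b_0+\sum_{j=1}^m b_j\,\mathrm{relu}(\hat w_j^\top x+\beta_j), \tag{2.1}$$
where $b_j\in\mathbb R^p$, $\hat w_j\in\mathbb R^d$ and $\beta_j\in\mathbb R$ are unconstrained. Teachers belong to the class
$$\mathcal P_k=\Big\{\sum_{i=1}^k a_i\,\mathrm{relu}(w_i^\top x):\ \|w_i\|=1,\ a_i\in\mathbb R_{\ge0}^p,\ \sum_i\|a_i\|_1\le1\Big\}.$$
For $p=1$, this is the class studied in [4–7], up to normalization.

**Definition 1.** An *efficient learner of width $m(k)$* receives $d,p,k,\epsilon$ and independent samples $(x,f(x))$, where $x\sim\mathcal N(0,I)$ and $f\in\mathcal P_k$. It runs in time $\mathrm{poly}(d,p,k,1/\epsilon)$. With probability at least $2/3$, it returns a network $g$ of width at most $m(k)$ such that $\|f-g\|\le\epsilon$.

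Our lower bound is stated for randomized Turing machines that may read samples to any polynomial number of bits. Our learning algorithm calls the algorithm of [6] and inherits its real-arithmetic model, which allows square roots, inverse cosines, Gaussian sampling and symmetric eigendecompositions. The reduction can be run in that model too, where a narrower learner would solve 3SAT in randomized polynomial time.

We also consider a problem without samples. Both of our bounds for it are in the Turing model.

**Definition 2.** In *lossless compression*, the input is a network $f$ of the form (2.1) with rational parameters. The output is a network equal to $f$ on $[-1,1]^d$. The least possible width of such a network is denoted by $\mathrm{opt}(f)$.

## 3 Orientations of Neurons

For a sign $s$, we have $\mathrm{relu}(sz)=(|z|+sz)/2$. Apply this identity to every neuron and merge neurons that have the same hyperplane. On $[-1,1]^d$, every network then takes the form
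$$f(x)=b+\frac12Lx+\frac12\sum_{i=1}^r a_i\,|w_i^\top x+\beta_i|, \tag{3.1}$$
where all $a_i\ne0$ and the hyperplanes $\{w_i^\top x+\beta_i=0\}$ are distinct and meet $(-1,1)^d$. This form can be computed in polynomial time. For a vector of *orientations* $s\in\{\pm1\}^r$, define
$$M(s)=\sum_{i=1}^r s_i\,a_iw_i^\top\in\mathbb R^{p\times d}. \tag{3.2}$$

**Lemma 1.** *For $f$ as in (3.1), we have $\mathrm{opt}(f)=r+\min_s\operatorname{rank}(M(s)-L)$. Given $s$, a network of width $r+\operatorname{rank}(M(s)-L)$ that equals $f$ on $[-1,1]^d$ can be found in polynomial time.*

*Proof.* See Section 9.2.

A learner only needs to approximate $f$. The following robust version of the lower bound places no restriction on the size of the student's weights.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $f(x)=\frac12\sum_{i=1}^r a_i|w_i^\top x|$, where, for some $\Lambda\ge r$,*
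$$\Lambda^{-1}\le\|a_i\|\,\|w_i\|\le\Lambda,\qquad \sin\angle(w_i,w_j)\ge\Lambda^{-1}\quad(i\ne j).$$
*Suppose that, for every $s\in\{\pm1\}^r$, at least $q$ singular values of $M(s)$ are at least $\Lambda^{-1}$. Then every network $g$ with $\|f-g\|\le c_0\Lambda^{-13}$ has width at least $r+q$.*

*Proof.* See Section 9.3.

## 4 Related Work

Reference [4] learns scalar teachers in $\mathcal P_k$ with exactly $k$ neurons, in time exponential in $k^2$. Reference [5] obtains a running time polynomial in $d$ and $k$, but exponential in a power of $1/\epsilon$. References [6, 7] give fully polynomial algorithms. The first returns a network of width $k+\min(k,d)$ with nonnegative output weights. The second returns $k$ absolute values and a linear function. Our upper bound uses [6] as a subroutine, followed by a pruning step similar to the ones in [6, 7]. For vector-valued networks, references [8, 9] recover the teacher under rank assumptions on its weight matrices. We make no such assumptions.

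References [1, 8, 10] prove NP-hardness of training small networks by encoding a hard problem in the input points. Reference [14] proves NP-hardness of minimizing the number of neurons with two hidden layers. In our setting, the inputs are Gaussian and the teacher is efficiently learnable. We know of no earlier result showing that an unconstrained student needs a constant fraction of extra neurons in this setting.

Reference [11] describes scalar networks by lines and orientations, and splits the Gaussian population risk into a linear part and a kernel part that does not depend on the orientations. We use its formula in Lemma 5. Reference [12] characterizes minimal representations of scalar two-layer networks on $\mathbb R^d$, and Lemma 1 is a vector-valued analogue on a box. Reference [13] compresses always-active neurons using their rank.

Hilbert functions of subsets of the cube were used by Smolensky [19] to study polynomial approximation; see also [20]. Our analysis of them views the coordinates as slightly biased coins, as in Santha–Vazirani sources [21]. A related martingale argument for functions with low influences appears in [22]. The long-code reduction and the decoding of labels from influences follow [18]. Lemma 3 is a standard expander argument in the style of [26, 27]. We pass from rank to singular values by the integer-determinant argument of Lück [25].

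## 5 Networks with Three Halves of the Width

We first consider lossless compression. The algorithm tries the two orientation vectors $\pm(1,\dots,1)$ and keeps the better one.

**Theorem 1.** *There is a deterministic polynomial-time algorithm for lossless compression whose output has width at most $\frac32\mathrm{opt}(f)$.*

*Proof.* See Section 9.4.

In learning, the teacher's lines are unknown and may be arbitrarily close to one another. We estimate at most $k$ lines, fix the input weights on them, and fit the output weights together with a linear map of rank at most $k/2$.

**Theorem 2.** *There is an efficient learner whose output has width at most $k+\min(\lfloor k/2\rfloor,d,p)$.*

*Proof.* See Section 9.5.

## 6 Hilbert Functions and Influences

For $Y\subseteq\{\pm1\}^R$, let $H_j(Y)$ be the dimension of the space of restrictions to $Y$ of real polynomials of degree at most $j$. This is the Hilbert function of $Y$. Fix $\gamma\in(0,1/2]$, let $\lambda=1-\gamma$, and define
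$$\rho(Y)=\frac{1-\lambda}{(1+\lambda)^R}\sum_{j\ge0}\lambda^jH_j(Y). \tag{6.1}$$
For the full cube, $H_j$ counts the sets $S\subseteq[R]$ with $|S|\le j$. In that case, $(1-\lambda)\sum_j\lambda^jH_j=\sum_S\lambda^{|S|}=(1+\lambda)^R$. Thus $\rho(Y)\in[0,1]$, and $\rho(Y)$ is a weighted fraction of the dimensions that survive on $Y$. Note also that $H_j(-Y)=H_j(Y)$.

**Theorem 3.** *For every $\gamma\in(0,1/2]$, there are $D\in\mathbb N$ and $\tau\in(0,1)$, independent of $R$, such that the following holds. Let $\varphi:\{\pm1\}^R\to[0,1]$ satisfy $\mathbb E\varphi=1/2$ and $\max_t\mathrm{Inf}_t^{\le D}(\varphi)\le\tau$. Then, for every $Y\subseteq\{\pm1\}^R$,*
$$\rho(Y)\ge2\,\mathbb E[\varphi\,\mathbf 1_Y]-8\gamma .$$

*Proof.* See Section 9.6.

**Example 1.** The set $Y=\{y:y_1=1\}$ has $\rho(Y)=1/(2-\gamma)$, which is close to $1/2$. Now let $Y$ contain half of the cube and have small low-degree influences, as the majority set does for large odd $R$. Taking $\varphi=\mathbf 1_Y$ gives $\rho(Y)\ge1-8\gamma$. This difference of almost $1/2$ becomes the excess width in the next section.

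## 7 Hardness Below Three Halves of the Width

### 7.1 Unique Games

A *unique game* is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell:U\cup V\to[R]$ satisfies the edge $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Theorem 4 (Unique Games Theorem [16]).** *For all $\zeta_0,\zeta_1\in(0,1/2)$, there is an $R$ such that it is NP-hard to distinguish unique games of value at least $1-\zeta_0$ from those of value at most $\zeta_1$.*

The weighted and unweighted formulations are equivalent; see, e.g., [17]. We need games whose degree does not depend on $\zeta_0$.

**Lemma 3.** *For every $\zeta_1$, there is a $\Delta$ such that, for every $\zeta_0$, Theorem 4 holds for games in which all vertices have degree $\Delta$.*

*Proof.* See Section 9.7.

### 7.2 From a Game to a Teacher

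Fix $\gamma$ such that $1/\gamma$ is an integer and $\gamma\le1/30$. Let $\lambda,D,\tau$ be as in Section 6. We choose the remaining constants in this order:

1. Set $\zeta_1=\gamma\tau^2/(4D)$, and take $\Delta$ from Lemma 3.
2. Set $\zeta_0=\gamma/\Delta^2$, and take the corresponding alphabet size $R$.
3. Take an integer $n\ge2/\gamma$ for which all of the following numbers are integers:
$$n_j=\frac{n2^{R-2}}{(1+\lambda)^R}(1-\lambda)\lambda^j\quad(0\le j<R),\qquad n_R=\frac{n2^{R-2}}{(1+\lambda)^R}\lambda^R .$$

Consider a $\Delta$-regular game with $|U|=|V|=N$. We first define two matrices $A$ and $B$. Their rows are indexed by triples
$$i=(v,h,c),\qquad v\in V,\quad h\in\{\pm1\}^R\text{ with }h_1=1,\quad c\in[n].$$
There are $K=Nn2^{R-1}$ rows. For an edge $e$ and $y\in\{\pm1\}^R$, let $y^e=(y_{\pi_e(1)},\dots,y_{\pi_e(R)})$.

To each $u\in U$, we attach $n_j$ *tests* of degree $j$, for $0\le j\le R$. Since $H_j=H_R$ for $j\ge R$, definition (6.1) gives
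$$\sum_{j=0}^Rn_jH_j(Y)=\frac K{2N}\rho(Y),\qquad \sum_{j=0}^Rn_jH_{j+1}(\{\pm1\}^R)\le\frac K{2N\lambda}. \tag{7.1}$$

For a test $\kappa$ at $u$ and a function $q$ on the cube, define $A_\kappa[q],B_\kappa[q]\in\mathbb R^K$. Their entries at $i=(v,h,c)$ are
$$\begin{aligned}
A_\kappa[q](i)&=\sum_{e}\big(\xi^{+}_{\kappa,e,i}\,q(h^e)+\xi^{-}_{\kappa,e,i}\,q(-h^e)\big),\\
B_\kappa[q](i)&=\sum_{e}\big(\xi^{+}_{\kappa,e,i}\,q(h^e)-\xi^{-}_{\kappa,e,i}\,q(-h^e)\big).
\end{aligned} \tag{7.2}$$
The sums run over the edges between $u$ and $v$. The coefficients $\xi$ are independent and uniform on $\{1,\dots,8^{1/\gamma}\}$.

Let $q_S(y)=\prod_{t\in S}(1+y_t)/2$. The functions $q_S$ with $|S|\le j$ form a basis of the polynomials of degree at most $j$ on the cube. Each test $\kappa$ of degree $j$ contributes

- the columns $A_\kappa[q_S]$ with $|S|\le j$ to $A$, and
- the columns $B_\kappa[q_S]$ with $|S|\le j+1$ to $B$.

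By (7.1), $A$ has $K/2$ columns and $B$ has at most $K/(2\lambda)\le(1/2+\gamma)K$ columns. The entries of $A$ are nonnegative integers, and the columns with $S=\emptyset$ show that no row of $A$ is zero. Let $P$ be the orthogonal projector onto the orthogonal complement of the column space of $B$.

We now define the network. For each row $i$, let $a_i\in\mathbb R^{K/2}$ be that row of $A$. For each pair $(v,h)$, add two auxiliary indices with
$$a_{(v,h,n+1)}=\sum_{c=1}^na_{(v,h,c)},\qquad a_{(v,h,n+2)}=\sum_{c=1}^nc\,a_{(v,h,c)}.$$
There are $r=(1+2/n)K$ indices in total. Define pairwise nonparallel vectors in the plane by $z_c=(1,c)$ for $c\le n$, $z_{n+1}=(-1,0)$ and $z_{n+2}=(0,-1)$. Then
$$\sum_{c=1}^{n+2}a_{(v,h,c)}z_c^\top=0. \tag{7.3}$$

The input space is the orthogonal sum of $\mathbb R^K$ and one plane for each pair $(v,h)$, so its dimension is $d=r$. For $i=(v,h,c)$, the vector $w_i$ equals $z_c$ in the plane of $(v,h)$ and is zero in the other planes. Its component in $\mathbb R^K$ is the $i$-th column of $P$ if $c\le n$, and is zero otherwise. The planes serve to keep the lines of the neurons apart. Finally, let
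$$f(x)=\frac12\sum_ia_i|w_i^\top x|,\qquad T=(n+2)\sum_i\|a_i\|_1,\qquad k=\lfloor(1+\gamma)r\rfloor. \tag{7.4}$$
All parameters are rational and can be computed in polynomial time.

### 7.3 The Width Gap

The first $K$ columns of $M(s)$ form the matrix $A^\top\mathrm{diag}(s)P$, where $\mathrm{diag}(s)$ omits the auxiliary indices. Orientations that come from a good labeling multiply most polynomials by a single coordinate. This raises their degree by at most one, so most columns of $\mathrm{diag}(s)A$ lie in the column space of $B$ and are removed by $P$. If there is no good labeling, Theorem 3 implies that the two column spaces are nearly complementary for every $s$.

**Theorem 5.** *There is a constant $\sigma>0$, depending only on $\gamma$, such that:*

*(a) If the game has value at least $1-\zeta_0$, then $f/T\in\mathcal P_k$ for every outcome of $\xi$.*

*(b) If the game has value at most $\zeta_1$, then with probability at least $1-2^{-K}$, for all $s\in\{\pm1\}^r$, at least $(1/2-12\gamma)K$ singular values of $M(s)$ are at least $\sigma$.*

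*Proof.* See Section 9.8.

Combining this theorem with Lemmas 1 and 2 gives our main result.

**Theorem 6.** *Let $\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$:*

*(a) There is no efficient learner of width $(3/2-\delta)k$. This holds even if $d,p\le k$ and the learner is also given a network of width at most $2k$ that computes the teacher exactly.*

*(b) There is no randomized polynomial-time algorithm for lossless compression with output width at most $(3/2-\delta)\,\mathrm{opt}(f)$.*

*Proof.* See Section 9.9.

Part (a) covers every polynomial-time training method, whatever its initialization, regularization or pruning rule. It also applies to every larger class of teachers, and to learners that choose their own inputs.

## 8 Conclusion and Future Work

We showed that $3/2$ is the optimal overparameterization factor for efficient learning of vector-valued teachers in $\mathcal P_k$ under Gaussian inputs. It is also the optimal approximation ratio for lossless compression of two-layer ReLU networks. The extra neurons compensate for orientations that cannot be found efficiently. Indeed, the proof of Theorem 2 shows that a student with a linear skip connection needs only $k$ neurons.

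Our hard teachers have a number of outputs proportional to $k$, and the reduction asks for inverse-polynomial accuracy. It remains open whether the threshold persists at a fixed relative accuracy, and what it is for natural random teachers. Extensions to other activations whose odd part is linear, such as GELU, are another direction for future work.

## 9 Proofs

### 9.1 Preliminary Lemmas

We use two classical results.

- **Bonami's lemma** [23, Chapter 9]. A polynomial $Z$ of degree at most $D$ in independent uniform signs satisfies $\mathbb EZ^4\le9^D(\mathbb EZ^2)^2$.
- **Rado's theorem**, in its deficiency form [24]. Let $\mathcal S_1,\dots,\mathcal S_K$ be finite nonempty sets of vectors. The largest dimension spanned by choosing one vector from each set is
$$\min_{I\subseteq[K]}\Big(K-|I|+\dim\operatorname{span}\bigcup_{i\in I}\mathcal S_i\Big).$$

For unit vectors $w,w'$, we define the distance between the hyperplanes $(w,\beta)$ and $(w',\beta')$ as $\min_\pm\|(w,\beta)\pm(w',\beta')\|$. This is a metric.

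**Lemma 4.** *Let*
$$F(x)=F_0(x)+a|w^\top x+\beta|+\sum_ja_j|w_j^\top x+\beta_j|,$$
*where $F_0$ is affine, $w$ and all $w_j$ are unit vectors, $|\beta|\le1$, and the sum has at most $m$ terms for some $m\ge1$. Suppose every $(w_j,\beta_j)$ is at distance at least $\eta\in(0,1]$ from $(w,\beta)$. Then $\|a\|\le C(m/\eta)^{3/2}\|F\|$.*

*Proof.* Write $x=x'+(z-\beta)w$ with $x'\perp w$. Then $x'$ and $z$ are independent, and $z\sim\mathcal N(\beta,1)$. We may assume that $w_j^\top w\ge0$. We have $w_j^\top x+\beta_j=X_j+z\,w_j^\top w$, where $X_j$ depends only on $x'$. The variable $X_j$ is Gaussian with mean $\mu_j=\beta_j-\beta w_j^\top w$ and standard deviation $\sigma_j=\sin\angle(w_j,w)$.

Since $\|w_j-w\|\le\sqrt2\sigma_j$ and $|\beta_j-\beta|\le|\mu_j|+\sigma_j$, the distance assumption gives $\max(|\mu_j|,\sigma_j)\ge\eta/4$. Let $h=\eta/(8m)$. If $\sigma_j\ge\eta/4$, the density of $X_j$ is at most $2/\eta$. If $|\mu_j|\ge\eta/4$, the interval $[-h,h]$ is at distance at least $\eta/8$ from the mean. The density there is at most $8/(\eta\sqrt{2\pi e})\le2/\eta$, and the interval has probability zero if $\sigma_j=0$. In both cases, $\mathbb P(|X_j|\le h)\le4h/\eta$.

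Hence, with probability at least $1/2$ over $x'$, all $|X_j|$ exceed $h$. For such $x'$, the function $F-a|z|$ is affine in $z$ on $[-h,h]$. The best affine approximation of $|z|$ on this interval is $h/2$, with integrated squared error $h^3/6$. The density of $z$ on the interval is at least $1/5$. Thus $\|F\|^2\ge\|a\|^2h^3/60$. ∎

**Lemma 5.** *For a finitely supported nonnegative measure $\mu$ on the unit sphere, let $F_\mu(x)=\int\mathrm{relu}(w^\top x)\,d\mu(w)$. For two such measures $\mu,\nu$, every unit vector $z$ and every integer $l\ge1$,*
$$\Big|\int(z^\top w)^{2l}\,d(\mu-\nu)(w)\Big|\le8l^2\|F_\mu-F_\nu\|.$$

*Proof.* Let $\chi=\mu-\nu$. The risk formula of [11, Theorem 8] (see also [28]) states that
$$4\|F_\mu-F_\nu\|^2=\Big\|\int w\,d\chi\Big\|^2+\iint\psi(w^\top w')\,d\chi(w)\,d\chi(w'),$$
where
$$\psi(y)=\frac2\pi\Big(\sqrt{1-y^2}+y\arcsin y\Big)=\sum_{l\ge0}\psi_l\,y^{2l},\qquad \psi_l=\frac{2\binom{2l}l}{\pi4^l(2l-1)^2}.$$
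The double integral equals $\sum_l\psi_l\|\int w^{\otimes2l}d\chi\|^2$, and $\psi_l\ge1/(4\pi l^{5/2})$ for $l\ge1$. Keep one term of this sum and take the inner product with the unit tensor $z^{\otimes2l}$. ∎

**Lemma 6.** *Let $Y\subseteq\{\pm1\}^R$, and let $\theta=2\sqrt\lambda/(1+\lambda)<1$.*

*(a) Let $Y_+,Y_-\subseteq\{\pm1\}^{R-1}$ be obtained by fixing one coordinate to $+1$ and to $-1$. Then*
$$\rho(Y)\ge\frac{\rho(Y_+)+\rho(Y_-)}2+\frac\gamma4\,|\rho(Y_+)-\rho(Y_-)|.$$

*(b) If $\alpha=\mathbb E\mathbf 1_Y$, then*
$$\alpha^2(1-\rho(Y))\le W(Y):=\sum_{S\ne\emptyset}\theta^{|S|}\,\widehat{\mathbf 1_Y}(S)^2 .$$

*Proof.* (a) Let $t$ be the fixed coordinate. Restriction to $Y_+$ maps the polynomials of degree at most $j$ on $Y$ onto those on $Y_+$. Its kernel contains $(1-y_t)q$ for every polynomial $q$ of degree at most $j-1$ in the other coordinates. Therefore $H_j(Y)\ge H_j(Y_+)+H_{j-1}(Y_-)$, where $H_{-1}=0$. Summing over $j$ gives
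$$\rho(Y)\ge\frac{\rho(Y_+)+\lambda\rho(Y_-)}{1+\lambda}.$$
The same holds with $Y_+$ and $Y_-$ exchanged. Take the larger bound and use $(1-\lambda)/(1+\lambda)\ge\gamma/2$.

(b) Let $n'_j=H_j(\{\pm1\}^R)$. In the Fourier basis, the quadratic form $q\mapsto\mathbb E[\mathbf 1_Yq^2]$ on polynomials of degree at most $j$ has the matrix
$$Q_j=\big(\widehat{\mathbf 1_Y}(S_1\triangle S_2)\big)_{|S_1|,|S_2|\le j}.$$
Its diagonal entries equal $\alpha$, and its kernel has dimension $n'_j-H_j(Y)$. On this kernel, $Q_j-\alpha I$ has eigenvalue $-\alpha$. Hence $\alpha^2(n'_j-H_j(Y))\le\|Q_j-\alpha I\|_F^2$. Multiplying by $(1-\lambda)\lambda^j$ and summing, we get
$$\alpha^2(1+\lambda)^R(1-\rho(Y))\le\sum_{S\ne\emptyset}\widehat{\mathbf 1_Y}(S)^2\sum_{S_1}\lambda^{\max(|S_1|,|S_1\triangle S|)}.$$
The inner sum is at most $\sum_{S_1}\lambda^{(|S_1|+|S_1\triangle S|)/2}=(2\sqrt\lambda)^{|S|}(1+\lambda)^{R-|S|}$. ∎

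### 9.2 Proof of Lemma 1

For every $s$, the function $f(x)-\sum_ia_i\,\mathrm{relu}(s_i(w_i^\top x+\beta_i))$ is affine on $[-1,1]^d$, with linear part $(L-M(s))/2$. Write this matrix as a sum of $\operatorname{rank}(M(s)-L)$ terms $b'z^\top$. On the box, each term is computed by one neuron and a constant, since
$$z^\top x=\mathrm{relu}(z^\top x+\|z\|_1)-\|z\|_1 .$$
This proves the upper bound and the algorithmic claim.

Conversely, let $g$ have width $m$ and equal $f$ on the box. At a generic point of each of its $r$ hyperplanes inside the box, $f$ is not differentiable. So $g$ has a neuron on each of these hyperplanes. Choose one for each $i$, and rescale it to the form $b_i\,\mathrm{relu}(s_i(w_i^\top x+\beta_i))$. Let $Q$ be the orthogonal projector whose kernel is spanned by the output vectors of the other $m-r$ neurons.

The function $Q(g-f)$ vanishes on the box. It equals $\frac12\sum_iQ(b_i-a_i)|w_i^\top x+\beta_i|$ plus an affine function, so $Qb_i=Qa_i$ for all $i$. Its linear part is then $Q(M(s)-L)/2$, which must be zero. Thus $\operatorname{rank}(M(s)-L)\le m-r$. ∎

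### 9.3 Proof of Lemma 2

Rescale the neurons of $f$ and $g$ so that their input weights are unit vectors, and absorb constant neurons of $g$ into $b_0$. This does not change $M(s)$. Let $m$ be the width of $g$. Since $q\le r$, we may assume that $m\le2r$. Let $\eta=c_1\Lambda^{-7}$, where $c_1\le1/4$ is a small absolute constant. We choose $c_0\le c_1$ after $c_1$.

First, every hyperplane $(w_i,0)$ has a hyperplane of $g$ within distance $\eta$. Otherwise, Lemma 4 applied to $f-g$ gives
$$\Lambda^{-1}\le\|a_i\|\le C(\Lambda/\eta)^{3/2}c_0\Lambda^{-13}=Cc_0c_1^{-3/2}\Lambda^{-1},$$
which is false for small $c_0$.

Choose one such neuron for each $i$. The chosen hyperplanes are at distance at least $\Lambda^{-1}-2\eta\ge1/(2\Lambda)$ from one another, so the chosen neurons are distinct. Number them $1,\dots,r$, and define $s$ so that $\|(\hat w_i,\beta_i)-s_i(w_i,0)\|\le\eta$. Let $Q$ be the orthogonal projector whose kernel is spanned by $b_{r+1},\dots,b_m$.

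We have $f(x)=\sum_ia_i\,\mathrm{relu}(s_iw_i^\top x)-\frac12M(s)x$. Replacing each $s_iw_i^\top x$ by $\hat w_i^\top x+\beta_i$ in the sum changes this function by at most $r\Lambda\eta$ in norm. Therefore
$$F(x)=Qb_0+\frac12QM(s)x+\sum_{i=1}^rQ(b_i-a_i)\,\mathrm{relu}(\hat w_i^\top x+\beta_i)$$
satisfies $\|F\|\le\|f-g\|+\Lambda^2\eta\le2c_1\Lambda^{-5}$.

Applying Lemma 4 to $F$, we get $\|Q(b_i-a_i)\|\le C\Lambda^3\|F\|$ for each $i$. By the triangle inequality,
$$\frac12\|QM(s)\|_F\le\Big\|Qb_0+\frac12QM(s)x\Big\|\le C\Lambda^4\|F\|\le2Cc_1\Lambda^{-1}.$$
For small $c_1$, this gives $\|QM(s)\|<\Lambda^{-1}$. Since $M(s)-QM(s)$ has rank at most $m-r$, at most $m-r$ singular values of $M(s)$ are at least $\Lambda^{-1}$. Hence $q\le m-r$. ∎

### 9.4 Proof of Theorem 1

Let $s^*$ attain the minimum in Lemma 1. One of the two vectors $s=\pm(1,\dots,1)$ differs from $s^*$ in at most $r/2$ coordinates. For this vector, $\operatorname{rank}(M(s)-M(s^*))\le r/2$. Lemma 1 then produces a network of width at most $\mathrm{opt}(f)+r/2\le\frac32\mathrm{opt}(f)$. ∎

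### 9.5 Proof of Theorem 2

We use the noiseless case of [6, Theorem 2.2]. For a scalar teacher in $\mathcal P_k$ and $\epsilon',\delta'\in(0,1/10)$, it returns a member of $\mathcal P_{2k}$ with squared error at most $\epsilon'$, with probability at least $1-\delta'$. Its sample size and running time are $\mathrm{poly}(d,k,1/\epsilon',\log(1/\delta'))$.

Assume that $\epsilon\le1$. Define
$$\alpha=\frac\epsilon{8k},\quad l(\eta)=\Big\lceil\eta^{-2}\log\frac{16p}\alpha\Big\rceil,\quad \eta_1=\frac\epsilon{40},\quad\eta_2=\frac1{\sqrt{8\,l(\eta_1)}},\quad\epsilon_0=\frac\alpha{128\,l(\eta_2)^2}.$$
Note that $\eta_2\le\eta_1$. Learn each coordinate of $f$ to error $\epsilon_0/p$, with failure probability $1/(20p)$. We condition on success. This gives an explicit function $\tilde f$ with $\|\tilde f-f\|\le\epsilon_0$.

The sum of the coordinates of $f$ is $F_\nu$, where $\nu$ puts mass $\|a_i\|_1$ on $w_i$. The sum of the coordinates of $\tilde f$ is $F_\mu$ for a known measure $\mu$. Both measures have mass at most $p$, and $\|F_\mu-F_\nu\|\le\epsilon_0$.

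**Finding the lines.** Let $\mathcal C(z,\eta)=\{w:\sin\angle(w,z)\le\eta\}$. Outside this set, $(z^\top w)^{2l}\le e^{-l\eta^2}$. By Lemma 5, for every unit vector $z$ and $\eta\in\{\eta_1,\eta_2\}$,
$$\int(z^\top w)^{2l(\eta)}d\nu(w)\le\mu(\mathcal C(z,\eta))+\frac\alpha8, \tag{9.1}$$
and the same holds with $\mu$ and $\nu$ exchanged. Call an atom $z$ of $\mu$ *heavy* if $\mu(\mathcal C(z,2\eta_2))\ge\alpha/2$.

If $\|a_i\|_1\ge\alpha$, then (9.1) gives $\mu(\mathcal C(w_i,\eta_2))\ge\alpha/2$. So $\mathcal C(w_i,\eta_2)$ contains a heavy atom. Conversely, let $z$ be heavy. On $\mathcal C(z,2\eta_2)$, we have $(z^\top w)^{2l(\eta_1)}\ge1-4\eta_2^2\,l(\eta_1)=1/2$. The exchanged form of (9.1) then gives $\nu(\mathcal C(z,\eta_1))\ge\alpha/8$. So every heavy atom is within $\eta_1$ of a teacher line.

Choose a maximal set $\hat w_1,\dots,\hat w_{k'}$ of heavy atoms whose pairwise sines exceed $2\eta_1$. No teacher line is within $\eta_1$ of two of them, so $k'\le k$. Each $w_i$ with $\|a_i\|_1\ge\alpha$ is within Euclidean distance $3\sqrt2\eta_1\le\epsilon/8$ of some $\pm\hat w_j$. Move each such $w_i$ to that vector, and delete the other neurons. The resulting function $f^\circ$ satisfies $\|f-f^\circ\|\le\epsilon/8+k\alpha=\epsilon/4$.

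**Fitting the network.** For some $\omega\in\{\pm1\}$, at most $\lfloor k/2\rfloor$ neurons of $f^\circ$ have a weight of the form $-\omega\hat w_j$. Since $\mathrm{relu}(-z)=\mathrm{relu}(z)-z$, the function $f^\circ$ belongs to the family
$$\sum_{j=1}^{k'}b_j\,\mathrm{relu}(\omega\hat w_j^\top x)+Lx,\qquad \omega\in\{\pm1\},\quad\operatorname{rank}L\le\min(\lfloor k/2\rfloor,d,p). \tag{9.2}$$

We find the member $g^\circ$ of this family closest to $\tilde f$ by reduced-rank regression [29]. For each $\omega$, subtract from the coordinates of $x$ their $L^2$ projections onto the span of the $k'$ ReLU features, and call the result $\bar x$. The covariance $\Sigma$ of $\bar x$ is positive definite, since the lines are distinct. Minimizing over the $b_j$ leaves a constant plus $\|(L-L_0)\Sigma^{1/2}\|_F^2$, where $L_0=\mathbb E[\tilde f(x)\bar x^\top]\Sigma^{-1}$. A truncated singular value decomposition minimizes this expression. All required expectations have closed forms in terms of $\psi$. We obtain
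$$\|f-g^\circ\|\le\|f-f^\circ\|+2\epsilon_0\le\epsilon/2 .$$

Finally, write $L=\sum_jb'_jz_j^\top$ with $\operatorname{rank}L$ terms and unit vectors $z_j$. Replace $z_j^\top x$ by $\mathrm{relu}(z_j^\top x+\beta)-\beta$. The difference is at most $(z_j^\top x)^2/(4\beta)$, whose norm is at most $1/\beta$. Taking $\beta=1+2\sum_j\|b'_j\|/\epsilon$ adds an error of at most $\epsilon/2$ and gives a network of the claimed width. ∎

### 9.6 Proof of Theorem 3

We reveal most coordinates one at a time, using Lemma 6(a) at each step, and apply Lemma 6(b) to the remaining subcube.

For $\eta\in(0,1]$, let $J\subseteq[R]$ contain each coordinate independently with probability $1-\eta$. Let $y$ be uniform on the cube. For $0\le t\le R$, fix the coordinates in $J\cap[t]$ according to $y$. Let $Y_t$ be the restriction of $Y$ to the resulting subcube, and let $X_t$ be the mean of $\varphi$ on it. Let $\rho_t=\rho(Y_t)$, computed in the dimension of that subcube. Thus $X_0=1/2$ and $\rho_0=\rho(Y)$.

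**Choosing $\eta$.** By orthogonality of the characters,
$$\mathbb E\,W(Y_R)=\sum_{S\ne\emptyset}\widehat{\mathbf 1_Y}(S)^2\,\mathbb E\big[\theta^{|S\setminus J|}\mathbf 1\{S\not\subseteq J\}\big]=\sum_{S\ne\emptyset}\widehat{\mathbf 1_Y}(S)^2\Big[\big(1-(1-\theta)\eta\big)^{|S|}-(1-\eta)^{|S|}\Big].$$
Let $l_*=\lceil\gamma^{-3}\rceil$. Sum this identity over $\eta=(1-\theta)^l$ for $0\le l<l_*$. The brackets telescope, so the total is at most $1$. We can therefore fix an $\eta$ such that
$$\mathbb E\,W(Y_R)\le\gamma^3,\qquad \eta\ge\eta_*:=(1-\theta)^{l_*}.$$
The choice of $\eta$ depends on $Y$, but $\eta_*$ depends only on $\gamma$.

**The final subcube.** Let $\alpha$ be the density of $Y_R$. The mean of $\varphi\mathbf 1_Y$ on the final subcube is at most $\min(\alpha,X_R)$. If $\alpha>\gamma$, Lemma 6(b) gives $X_R\le X_R\rho_R+W(Y_R)/\gamma^2$. In either case, the mean is at most $X_R\rho_R+\gamma+W(Y_R)/\gamma^2$. Hence
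$$\mathbb E[\varphi\mathbf 1_Y]\le\mathbb E[X_R\rho_R]+2\gamma. \tag{9.3}$$

**Revealing one coordinate.** We have $X_t-X_{t-1}=y_tZ_t$, where
$$Z_t=\sum_{S\subseteq J,\ \max S=t}\hat\varphi(S)\prod_{t'\in S\setminus\{t\}}y_{t'} .$$
Condition on $J$ and $y_1,\dots,y_{t-1}$, which determine $Z_t$. If $t\notin J$, then $X_t$ and $\rho_t$ do not change. If $t\in J$, let $\rho_+$ and $\rho_-$ be the values of $\rho_t$ for $y_t=\pm1$. With $b=\gamma^2/4$, Lemma 6(a) shows that the conditional expectation of $(X_t+\gamma)\rho_t$ is
$$\begin{aligned}
(X_{t-1}+\gamma)\frac{\rho_++\rho_-}2+Z_t\frac{\rho_+-\rho_-}2
&\le(X_{t-1}+\gamma)\rho_{t-1}+(|Z_t|-2b)\frac{|\rho_+-\rho_-|}2\\
&\le(X_{t-1}+\gamma)\rho_{t-1}+(|Z_t|-2b)_+ .
\end{aligned}$$
Summing over $t$ gives
$$\mathbb E[X_R\rho_R]\le\frac12\rho(Y)+\gamma+\sum_t\mathbb E(|Z_t|-2b)_+ . \tag{9.4}$$

**Large increments.** Write $Z_t=Z'_t+Z''_t$, where $Z'_t$ contains the terms with $|S|\le D$. Then
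$$(|Z_t|-2b)_+\le(|Z'_t|-b)_++(|Z''_t|-b)_+\le\frac{(Z'_t)^4}{b^3}+\frac{(Z''_t)^2}b .$$
For fixed $J$, we have $\mathbb E(Z'_t)^2\le\mathrm{Inf}^{\le D}_t(\varphi)\le\tau$ and $\sum_t\mathbb E(Z'_t)^2\le1$. Bonami's lemma gives $\sum_t\mathbb E(Z'_t)^4\le9^D\tau$. Averaging over $J$, we also have
$$\sum_t\mathbb E(Z''_t)^2=\sum_{|S|>D}(1-\eta)^{|S|}\hat\varphi(S)^2\le(1-\eta_*)^D .$$
Choose $D$ so that $(1-\eta_*)^D\le b\gamma/2$, and set $\tau=9^{-D}b^3\gamma/2$. Both depend only on $\gamma$. The sum in (9.4) is then at most $\gamma$. Together with (9.3), this gives $\mathbb E[\varphi\mathbf 1_Y]\le\rho(Y)/2+4\gamma$. ∎

### 9.7 Proof of Lemma 3

There is a $\Delta_0$, depending only on $\zeta_1$, such that on any number of vertices one can construct in polynomial time a $\Delta_0$-regular multigraph whose normalized second singular value is at most $\zeta_1/4$. Such graphs are powers of standard constant-degree expanders; see [26, 27].

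Start with a game from Theorem 4 with parameters $\zeta_0$ and $\zeta_1/2$. For each vertex, place such an expander on the set of its incident edges. Both sides of the new game are copies of $E$. For each $e=(u,v)$, each neighbor $e'$ of $e$ in the expander at $u$, and each neighbor $e''$ of $e$ in the expander at $v$, join the left vertex $e'$ to the right vertex $e''$ with permutation $\pi_e$. The new game is regular of degree $\Delta=\Delta_0^2$. Copying the labels of the original vertices preserves the fraction of satisfied edges.

Conversely, fix a labeling of the new game. Let $\mu_e$ and $\nu_e$ be the distributions of the labels of random neighbors $e'$ and $e''$ of $e$. Let $\bar\mu_u$ and $\bar\nu_v$ be their averages over the edges at $u$ and at $v$. Apply the spectral bound to the indicator of each label and sum over the labels. This gives
$$\mathbb E_e\|\mu_e-\bar\mu_u\|^2\le(\zeta_1/4)^2,\qquad \mathbb E_e\|\nu_e-\bar\nu_v\|^2\le(\zeta_1/4)^2 .$$
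Probability vectors have Euclidean norm at most one. By Cauchy–Schwarz, the fraction of satisfied edges is
$$\mathbb E_e\sum_t\mu_e(t)\,\nu_e(\pi_e(t))\le\mathbb E_e\sum_t\bar\mu_u(t)\,\bar\nu_v(\pi_e(t))+\frac{\zeta_1}2 .$$
The first term on the right is the expected value of a random labeling of the original game. So a game of value at most $\zeta_1/2$ is mapped to one of value at most $\zeta_1$. ∎

### 9.8 Proof of Theorem 5

**Part (a).** Let $\ell$ satisfy at least a $1-\zeta_0$ fraction of the edges. Call $u\in U$ *good* if all its edges are satisfied, and *bad* otherwise. At most $\zeta_0\Delta N$ vertices are bad, so at most $\zeta_0\Delta^2N=\gamma N$ vertices of $V$ have a bad neighbor. Set $s_{(v,h,c)}=h_{\ell(v)}$ for all $c\le n+2$.

Let $\kappa$ be a test of degree $j$ at a good vertex $u$, and let $q$ have degree at most $j$. For every edge $e=(u,v)$, we have $(h^e)_{\ell(u)}=h_{\ell(v)}$. Thus (7.2) gives
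$$\mathrm{diag}(s)A_\kappa[q]=B_\kappa[y_{\ell(u)}\,q].$$
This vector lies in the column space of $B$, so $P$ maps it to zero.

Write $a_i=a'_i+a''_i$, where $a'_i$ keeps the output coordinates that belong to tests at good vertices. The preceding paragraph shows that the first $K$ columns of $\sum_is_ia'_iw_i^\top$ vanish. The remaining columns vanish by (7.3), because $s_{(v,h,c)}$ does not depend on $c$. Consequently,
$$f(x)=\sum_i\Big(a'_i+\frac{a''_i}2\Big)\mathrm{relu}(s_iw_i^\top x)+\sum_i\frac{a''_i}2\,\mathrm{relu}(-s_iw_i^\top x).$$
All output weights are nonnegative. Moreover, $a''_{(v,h,c)}=0$ unless $v$ has a bad neighbor. The number of nonzero neurons is therefore at most $(1+\gamma)r$. Since $\|w_i\|\le n+2$, we conclude that $f/T\in\mathcal P_k$.

**Part (b).** For $s\in\{\pm1\}^K$, define the matrix
$$G(s)=\big[\,B,\ \mathrm{diag}(s)A\,\big].$$
We show that it has nearly full row rank. In Steps 1 and 2, $s$ is fixed.

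*Step 1: most vertices have low influences.* For $v\in V$, let
$$\varphi_v(y)=\frac1n\,\big|\{i=(v,h,c):\ c\le n,\ s_ih=y\}\big| .$$
Exactly one of $y$ and $-y$ has first coordinate $1$, so $\varphi_v(y)+\varphi_v(-y)=1$. For $e=(u,v)$, define $\varphi_e$ by $\varphi_e(y^e)=\varphi_v(y)$. Let $\varphi_u$ be the average of $\varphi_e$ over the edges at $u$. All these functions take values in $[0,1]$ and have mean $1/2$.

Call $u$ *exceptional* if $\mathrm{Inf}_t^{\le D}(\varphi_u)>\tau$ for some $t$, and label it by such a $t$. Label each $v$ by a uniform element of
$$\{t':\mathrm{Inf}_{t'}^{\le D}(\varphi_v)\ge\tau/2\},$$
and label the remaining vertices arbitrarily. The low-degree influences of $\varphi_v$ sum to at most $D$, so this set has at most $2D/\tau$ elements.

Let $u$ be exceptional with label $t$. By convexity, the average of $\mathrm{Inf}^{\le D}_{\pi_e(t)}(\varphi_v)$ over the edges at $u$ exceeds $\tau$. Influences are at most one, so this quantity is at least $\tau/2$ on at least a $\tau/2$ fraction of those edges. In expectation, the labeling thus satisfies at least a $\tau^2/(4D)$ fraction of the edges at $u$. The value of the game is at most $\gamma\tau^2/(4D)$. Hence at most a $\gamma$ fraction of $U$ is exceptional.

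*Step 2: the generic rank.* Treat the coefficients $\xi$ as indeterminates. For $\omega\in\{\pm1\}$, (7.2) gives
$$\big(\mathrm{diag}(s)A_\kappa[q]+\omega B_\kappa[q]\big)(i)=2s_i\sum_e\xi^{\omega s_i}_{\kappa,e,i}\,q(\omega s_ih^e). \tag{9.5}$$
Let $G'$ have these vectors as columns, for all $\kappa$, $\omega$ and $q=q_S$ with $|S|\le\deg\kappa$. They lie in the column space of $G(s)$. Group the columns of $G'$ into blocks indexed by $(\kappa,\omega)$.

For a row $i=(v,h,c)$, define a set $\mathcal S_i$ of row vectors as follows. For each edge $e=(u,v)$, each test $\kappa$ at $u$ and each sign $\omega$, it contains the vector that equals $(q_S(\omega s_ih^e))_S$ on the block $(\kappa,\omega)$ and is zero elsewhere. By (9.5), row $i$ of $G'$ is $2s_i$ times a linear combination of these vectors. The coefficients are distinct indeterminates that occur in no other row. Setting them to zero or one realizes any choice of one vector from each $\mathcal S_i$. By Rado's theorem, the rank over the field of rational functions satisfies
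$$\operatorname{rank}G(s)\ge\min_{I\subseteq[K]}\Big(K-|I|+\dim\operatorname{span}\bigcup_{i\in I}\mathcal S_i\Big). \tag{9.6}$$

Fix $I$, and let
$$Y_u=\{s_ih^e:\ e=(u,v)\in E,\ i=(v,h,c)\in I\}.$$
The span in (9.6) is a direct sum over the blocks. For a test $\kappa$ of degree $j$ at $u$, the block $(\kappa,\omega)$ contributes $H_j(\omega Y_u)=H_j(Y_u)$ dimensions. By (7.1), the total dimension is $K\,\mathbb E_u\rho(Y_u)$, where $u$ is uniform in $U$.

To bound $|I|$, choose $u$, an edge $e=(u,v)$ and a row $i=(v,h,c)$, each uniformly. By regularity, $i$ is uniform among all rows. Given $u$, the point $s_ih^e$ has density $2\varphi_u$ with respect to the uniform measure. If $i\in I$, this point lies in $Y_u$. Theorem 3 and Step 1 now give
$$\frac{|I|}K\le\mathbb E_u\big[\,2\,\mathbb E[\varphi_u\mathbf 1_{Y_u}]\,\big]\le\mathbb E_u\rho(Y_u)+8\gamma+\gamma .$$
Substituting in (9.6), the generic rank of $G(s)$ is at least $(1-9\gamma)K$.

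*Step 3: random coefficients.* Substitute the random values of $\xi$ one row at a time. Each substitution changes only one row, so it lowers the rank by at most one. A nonzero minor of maximal size has degree at most one in the variables of that row. By the Schwartz–Zippel lemma, the rank drops with probability at most $8^{-1/\gamma}$, conditionally on the earlier substitutions.

The probability of at least $\gamma K$ drops is therefore at most $2^K(8^{-1/\gamma})^{\gamma K}=4^{-K}$. Take a union bound over the $2^K$ choices of $s$. With probability at least $1-2^{-K}$, every $G(s)$ has rank at least $(1-10\gamma)K$.

*Step 4: singular values.* The entries of $G(s)$ are integers. Their magnitudes, and the number of nonzero entries in each row and column, are bounded in terms of $\gamma$ alone. So $\|G(s)\|\le\Gamma$ for a constant $\Gamma\ge2$. Set $\sigma=\Gamma^{-1/\gamma}$.

The product of the squares of the nonzero singular values is, up to sign, a nonzero coefficient of the characteristic polynomial of $G(s)G(s)^\top$. It is an integer, so it is at least $1$. If $m$ nonzero singular values are below $\sigma$, then $1\le\sigma^m\Gamma^K$, which gives $m\le\gamma K$. Hence at least $(1-11\gamma)K$ singular values of $G(s)$ are at least $\sigma$.

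The matrix $PG(s)=[\,0,\ P\,\mathrm{diag}(s)A\,]$ differs from $G(s)$ by a matrix of rank at most $\operatorname{rank}B\le(1/2+\gamma)K$. By Weyl's inequality, at least $(1/2-12\gamma)K$ singular values of $P\,\mathrm{diag}(s)A$ are at least $\sigma$. Its transpose is a submatrix of $M(s)$ for every choice of the auxiliary signs. Adding columns cannot decrease singular values, which proves part (b). ∎

### 9.9 Proof of Theorem 6

Take $\gamma\le\delta/15$ in Section 7.2, and construct $f$ from a game given by Lemma 3. Since $K\ge(1-\gamma)r$ and $r\ge(1-\gamma)k$, we have
$$r+\Big(\frac12-12\gamma\Big)K\ge\Big(\frac32-13\gamma\Big)r>\Big(\frac32-\delta\Big)k. \tag{9.7}$$

We first check the assumptions of Lemma 2. The norms $\|a_i\|$ and $\|w_i\|$ lie between $1$ and a constant. For $j\ne i=(v,h,c)$, project $w_i$ and $w_j$ onto the plane of $(v,h)$. The image of $w_i$ is $z_c$. The image of $w_j$ is zero or an integer vector of norm at most $n+2$ that is not parallel to $z_c$. So $w_i$ is at distance at least $1/(n+2)$ from the line of $w_j$, and $\sin\angle(w_i,w_j)\ge(n+2)^{-2}$. We may therefore take an integer $\Lambda=O(K)$ with $\Lambda\ge1/\sigma$. Also, $d=r\le k$, $p=K/2\le k$ and $T=O(K)$.

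**Part (a).** Take $c_0$ rational, and let $\epsilon=c_0\Lambda^{-13}/(2T)$. Run the learner on $f/T$ with accuracy $\epsilon$, and stop it if it exceeds its time bound. Since $f$ is explicit, samples can be generated to any polynomial precision with exponentially small statistical error. We can also give the learner the network of width $2r\le2k$ obtained from $|z|=\mathrm{relu}(z)+\mathrm{relu}(-z)$.

If the learner returns $g$, compute $\|f/T-g\|$ to additive error $\epsilon/2$. This takes polynomial time. Indeed, the squared norm is a sum of polynomially many Gaussian integrals of piecewise quadratic functions in dimension at most two. Each can be computed to polynomially many bits by truncating the domain and integrating a Taylor polynomial of the density over polygons. Accept if the computed distance is at most $3\epsilon/2$ and $g$ has width at most $(3/2-\delta)k$.

If the game has value at least $1-\zeta_0$, then $f/T\in\mathcal P_k$ by Theorem 5(a). We then accept with probability at least $2/3-o(1)$.

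Suppose the game has value at most $\zeta_1$. Acceptance implies $\|f-Tg\|\le c_0\Lambda^{-13}$. On the event of Theorem 5(b), this contradicts Lemma 2 and (9.7). We therefore accept with probability at most $2^{-K}$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

**Part (b).** The function (7.4) has the form (3.1) with $L=0$. If the game has value at least $1-\zeta_0$, then $\mathrm{opt}(f)\le k$. If it has value at most $\zeta_1$, then Theorem 5(b), Lemma 1 and (9.7) give $\mathrm{opt}(f)>(3/2-\delta)k$ with probability at least $1-2^{-K}$. The width returned by a $(3/2-\delta)$-approximation algorithm distinguishes these two cases, so again $\mathrm{NP}=\mathrm{RP}$. ∎
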